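# Policy Bifurcation Is Undecidable with Two Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe reinforcement learning task exhibits policy bifurcation when a discontinuous policy solves it and no continuous policy does. Zou et al. gave sufficient conditions for this, based on noncontractible loops in the obstacle-free state space. We show that these conditions cannot be completed to an effective criterion, even for a linear, finite-horizon version of their Bypass task. With two convex obstacles, a rectangle of initial states and eight lateral coordinates, it is undecidable whether a feasible continuous policy exists. When one exists, no computable function of the task size bounds the Lipschitz constant it needs. If the dimension may grow, both statements persist when the continuous policy is given 0.5% more control authority. In all of these tasks the obstacle-free space is simply connected, and one fixed two-component bifurcated policy is feasible. The question becomes decidable if one obstacle is removed, or if the rectangle is replaced by a segment or a ball.

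---

Safe reinforcement learning (RL) seeks a policy that earns high reward while every trajectory respects a state constraint. The policy is usually a neural network, and hence a continuous function of the state. Before training, a designer would like to know whether this class contains a feasible policy at all.

Zou et al. [1] showed that it may not. They call a set contractible if each of its loops can be shrunk to a point in the obstacle-free space. When the goal is contractible, they prove that a noncontractible initial set rules out every Lipschitz policy, and that a noncontractible set of optimally reachable state-time pairs rules out an optimal one. Their remedy is a bifurcated policy, in which a gate selects one of several continuous components.

Related obstructions are well known in feedback control. Koditschek and Rimon [2] and Sontag [3] describe how obstacles prevent continuous global stabilization. Kvalheim and Koditschek [4], Baryshnikov [5] and Jongeneel et al. [6] derive further topological restrictions on feedback, and Berkane et al. [7] avoid obstacles by hybrid switching. Such restrictions give one-sided tests. An exact test goes back to Barabanova and Subbotin [8], who used a fixed-point argument to show that continuous strategies do no better than open-loop controls in certain linear evasion games with a convex target.

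We ask how far the tests of [1] can be improved. Some limit is to be expected. Contractibility of loops is undecidable [9], [10], as is extendability of continuous maps [11], and spaces of constrained paths can have arbitrary homotopy type [12]. One can therefore hide a hard problem in a sufficiently complicated free space. Undecidability in control also arises from unbounded time horizons [13], [14]. Neither source of difficulty is present in the motivating task of [1], where a vehicle drives past a convex obstacle in bounded time.

We prove that a second convex obstacle already makes this task undecidable. The loop that decides feasibility lies in the set of safe actions, while the obstacle-free state space remains simply connected. To our knowledge this is the first such result for finite-horizon linear control with a bounded number of convex obstacles. The main new ingredient is a rigidity lemma in which one scalar constraint, affine in the initial state, forces a planar map to have winding number one. The step from undecidability to noncomputable growth follows an idea of Nabutovsky [15].

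### Problem setting

We use a first-order model of the Bypass task. The state is $(s,y)\in\mathbb R\times\mathbb R^m$, where $s$ is the longitudinal position and $y$ the lateral position. The dynamics are

$$\dot s=1,\qquad \dot y=u,\qquad |u|\le\kappa .$$

The norm is Euclidean, and we call $\kappa>0$ the *authority*. The horizon is $T=2$, and

$$\mathrm X_{\rm init}=\{0\}\times Y,\qquad \mathrm X_{\rm viol}=\{1\}\times O,\qquad \mathrm X_{\rm goal}=\{s\ge2\}.$$

Here $Y$ is compact and convex, and $O$ is a finite union of compact convex obstacles. The constrained set $\mathrm X_{\rm cstr}$ is the complement of $\mathrm X_{\rm viol}$. A policy $u=\pi(s,y)$ is *feasible* if $y(1)\notin O$ for every initial state. As in the theorems of [1], a *continuous policy* means a Lipschitz one.

In algorithmic statements all data are rational and the obstacles are polytopes. The *size* of a task is the bit length of its description.

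## Results

### Undecidability of policy bifurcation

Whether each initial state can separately be steered past the obstacles is a first-order statement about real numbers, so it is decidable. Requiring a continuous policy changes this. The following statements concern tasks with two convex obstacles, a rectangular set $Y$ and a simply connected constrained set. One fixed bifurcated policy with two components is feasible for all of them (Theorem 2).

**Infeasibility is undecidable:** for $m=8$ and $\kappa=1$, no algorithm decides whether a feasible continuous policy exists. Moreover, no sound system of checkable certificates covers all tasks that have none (Theorem 3).

**Suboptimality is undecidable:** for $m=8$ and a fixed concave reward, no algorithm decides whether a continuous policy attains the optimal return. This holds even when feasible continuous policies are known to exist (Theorem 3).

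**The required authority cannot be approximated:** when $m$ is part of the input, no algorithm separates tasks that a continuous policy solves with authority $1$ from tasks that none solves with authority $1.005$ (Theorem 3).

**Continuity can have a noncomputable cost:** among tasks that have a feasible continuous policy, the necessary Lipschitz constant exceeds every computable function of the size (Theorem 4).

### Sharpness of the hypotheses

Each of three simplifications restores decidability (Theorem 1).

**One obstacle:** a feasible continuous policy exists exactly when some constant action is feasible. This is the argument of [8], included for completeness.

**A ball of initial states:** for any obstacles, feasibility is determined by how they meet a single concentric ball.

**A segment of initial states:** for $m\ge4$ and any number of obstacles, it suffices to search over piecewise linear maps with a computable number of pieces.

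Thus both the number of obstacles and the dimension of the initial set in our construction are the least possible.

## Discussion

The conditions of [1] can be extended to cover more tasks, but no effective extension covers all of them. The choice of policy class also matters when a continuous solution exists. The Lipschitz constant of a standard finite-precision network is computably bounded in terms of its description length. Theorem 4 therefore gives a noncomputable gap in size between continuous networks and a policy with two components, which is the number used in [1].

Our negative results use only that the position at $s=1$ depends continuously on the initial state. They therefore apply to recurrent controllers with this property. They also have positive margins, so they survive small changes such as making the obstacles solid and disjoint.

These are worst-case results. The obstacles have many facets, and we make no claim about typical driving tasks or about the probability of a violation. We have not optimized the dimension $8$ or the factor $1.005$. We do not know whether the authority needed for two obstacles can be approximated within some larger constant factor.

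## Methods

We use the fixed-point theorems of Brouwer and Kakutani. The latter says that a set-valued self-map of a compact convex set has a fixed point if its graph is closed and its values are nonempty and convex [16]. We also use Tarski's theorem that first-order sentences over the ordered field of real numbers are decidable [17]. We write $t_+=\max(t,0)$.

### Displacements of continuous policies

**Definition 1 (Displacement).** A *displacement of authority $\kappa$* is a continuous map $d:Y\to\mathbb R^m$ with $|d|\le\kappa$. It is *safe* if $y+d(y)\notin O$ for all $y\in Y$.

**Lemma 1.**

1. *A feasible $L$-Lipschitz policy yields a safe $(1+e^L)$-Lipschitz displacement of the same authority.*
2. *Let $d$ be a safe Lipschitz displacement. Suppose that for some $b>0$,*
$$|y+s\,d(y)-y'-s\,d(y')|\ge b\,|y-y'|\qquad(y,y'\in Y,\ 0\le s\le1).$$
*Then a feasible continuous policy of the same authority exists.*

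*Proof.* For part 1, take $d(y(0))=y(1)-y(0)$ and apply Grönwall's inequality.

For part 2, the map $(s,y)\mapsto(s,y+s\,d(y))$ on $[0,1]\times Y$ has a Lipschitz inverse. Hence $\pi(s,y+s\,d(y))=d(y)$ defines a Lipschitz function on its image. Extend each coordinate to a Lipschitz function on the state space, and project onto the ball of radius $\kappa$. Up to time $1$, the closed-loop trajectories are the lines $y+s\,d(y)$. ∎

### Three decidable cases

Write $B_r$ for the closed ball of radius $r$ about the origin.

**Theorem 1 (Decidable cases).**

1. **One obstacle:** *if $O$ is convex, a feasible continuous policy exists if and only if some $u\in B_\kappa$ satisfies $(Y+u)\cap O=\emptyset$.*
2. **Ball:** *let $Y=B_\rho$. For $\kappa<\rho$, a feasible continuous policy exists if and only if $B_{\rho-\kappa}\cap O=\emptyset$. For $\kappa\ge\rho$, one exists if and only if $B_{\kappa-\rho}\not\subseteq O$.*
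3. **Segment:** *if $Y$ is a segment and $m\ge4$, the existence of a feasible continuous policy is decidable.*

*Proof.* (1) Sufficiency is clear. Suppose there is no such $u$, and let $d$ be a displacement. The map $y\mapsto\{y'\in Y:y'+d(y)\in O\}$ has a closed graph and nonempty convex values. At a fixed point, $y+d(y)\in O$.

(2) Let $d$ be safe. If $\kappa<\rho$ and $x\in B_{\rho-\kappa}$, then $y\mapsto x-d(y)$ maps $Y$ into itself. A fixed point gives $x=y+d(y)\notin O$. If $\kappa\ge\rho$, a fixed point of $y\mapsto-(\rho/\kappa)d(y)$ gives $y+d(y)\in B_{\kappa-\rho}\setminus O$.

Conversely, in the first case take $d(y)=-(\kappa/\rho)y$. In the second take $d(y)=x-ty$, with $x\in B_{\kappa-\rho}\setminus O$ and $t<1$ close to $1$. Lemma 1 applies to both.

(3) Choose one defining inequality of each obstacle, and consider the pairs $(y,u)\in Y\times B_\kappa$ for which $y+u$ violates all the chosen inequalities. This writes the set of safe pairs as a union of a computable number $J$ of relatively open convex sets.

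If a safe displacement exists, fine interpolation gives a piecewise linear one whose graph has each piece in one of these sets. Take such a map with the fewest pieces. No two pieces lie in the same set, since a chord could replace both and everything between them. So at most $J$ pieces are needed, and Tarski's theorem decides whether a safe displacement exists.

It remains to turn such a displacement $d$ into a policy. Since $O$ is closed, we may shrink $d$ slightly and perturb its vertices while keeping it safe and of authority $\kappa$. As $m-1\ge3$, general position makes the component of $d$ orthogonal to $Y$ injective, and hence bi-Lipschitz. This gives the inequality of Lemma 1 for $s$ bounded away from zero. For small $s$ it holds because $d$ is Lipschitz. ∎

### A rigid field of lines

For a fixed action, each convex obstacle excludes a convex set of initial states. Two obstacles can thus confine the initial state to a strip, but a strip constrains only one of its two coordinates. The next lemma shows that a suitably varying strip is enough.

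**Definition 2 (Line field).** Let $R=[-2,2]\times[-5,5]$ and $D=[-\varepsilon,\varepsilon]^2$, with $\varepsilon=1/200$. For $z\in R$ and $\xi\in\mathbb R^2$, put

$$a(z,\xi)=\xi_2-z_2-\alpha(z_2)(\xi_1-z_1),\qquad \alpha(t)=(1-|t|)_+ .$$

The function $a(z,\cdot)$ is affine and vanishes on a line through $z$. Its gradient has norm at most $\sqrt2$. For $z,z',\xi\in R$,

$$|a(z,\xi)|\le 5+|z_2|+4\alpha(z_2)\le10,\qquad |a(z,\xi)-a(z',\xi)|\le6\|z-z'\|_\infty. \tag{1}$$

**Lemma 2 (Rigidity).** *Let $z:R\to R$ be continuous, with $|a(z(\xi),\xi)|\le 2/5$ for all $\xi$. Let $R'=[-2,2]\times[-\frac32,\frac32]$. Then the loop $z|_{\partial R'}$ avoids $D$ and winds once around it.*

*Proof.* If $z_2\le1$, then $z_2+4\alpha(z_2)\le4$. On the edge $\xi_2=5$ this would give $a\ge1$, so $z_2>1$ there. If $z_2=1$, then $a=\xi_2-1$, so $\xi_2\le7/5$. By connectedness, $z_2>1$ wherever $\xi_2\ge3/2$. The symmetry $a(-z,-\xi)=-a(z,\xi)$ gives $z_2<-1$ wherever $\xi_2\le-3/2$.

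On the right side of $R'$ we have $\xi_1=2$ and $\xi_2\le 3/2$. If $|z_2|\le\varepsilon$ and $z_1\le\varepsilon$ at such a point, then

$$a\le\tfrac32+\varepsilon-(1-\varepsilon)(2-\varepsilon)\le-\tfrac12+4\varepsilon<-\tfrac25 ,$$

which is excluded. So the image of the right side avoids $D$ and the negative horizontal axis. By symmetry, the image of the left side avoids $D$ and the positive horizontal axis.

Now follow a continuous branch of $\arg z$ counterclockwise from the lower right corner, starting in $(-\pi,0)$. Along the right side it stays in $(-\pi,\pi)$, so it ends in $(0,\pi)$. It stays there along the top. Along the left side it stays in $(0,2\pi)$, so it ends in $(\pi,2\pi)$. It stays there along the bottom. The total change is therefore $2\pi$. ∎

### Marked complexes

**Definition 3 (Marked complex).** A *marked complex* $(Q,\ell)$ is a finite simplicial complex $Q$ of dimension at most two, together with a simple loop $\ell$ of four edges.

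The Novikov–Boone theorem gives a finitely presented group in which no algorithm decides whether a word is trivial [9], [10]. Triangulate its presentation complex. Attach a triangulated annulus that has one boundary along a given word and four edges on the other boundary. This shows that contractibility of $\ell$ in $Q$ is undecidable. The contractible instances can be enumerated by searching for simplicial fillings. Hence **the noncontractible instances are not recursively enumerable.**

Let $A=R\setminus\operatorname{int}D$, with a fixed triangulation on its eight corners. Glue $Q$ to $A$ by identifying $\ell$ with $\partial D$, and call the result $M$. Number the vertices of $M$, with those of $A$ first. We identify a point of $M$ with its vector $\lambda$ of barycentric coordinates, which has at most three nonzero entries.

Let $\zeta:M\to R$ be the inclusion on $A$, send every other vertex to $0$, and be linear on simplices. Then $\zeta(Q)\subseteq D$. Write $a_\lambda(\xi)=a(\zeta(\lambda),\xi)$. By (1), for $\xi\in R$,

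$$|a_\lambda(\xi)|\le10,\qquad |a_\lambda(\xi)-a_\mu(\xi)|\le30\|\lambda-\mu\|_1. \tag{2}$$

**Lemma 3 (Tracking and contractibility).**

1. *If $\ell$ is contractible in $Q$, there is a piecewise linear $g:R\to M$ with $|a_{g(\xi)}(\xi)|\le1/50$ for all $\xi$.*
2. *If there is a continuous $g:R\to M$ with $|a_{g(\xi)}(\xi)|\le2/5$ for all $\xi$, then $\ell$ is contractible in $Q$.*

*Proof.* For part 1, let $g$ be the identity on $A$ and a piecewise linear filling of $\ell$ on $D$. On $A$ we have $a_{g(\xi)}(\xi)=0$. On $D$ both $\xi$ and $\zeta(g(\xi))$ lie in $D$, so $|a_{g(\xi)}(\xi)|\le4\varepsilon$.

For part 2, apply Lemma 2 to $z=\zeta\circ g$. The loop $g|_{\partial R'}$ avoids $Q$, so it lies in $A$. It winds once there, so it is homotopic to $\ell$. It is also filled by $g|_{R'}$. Hence $\ell$ is contractible in $M$. Finally, $M$ retracts onto $Q$ by radial projection of $A$ onto $\partial D$. ∎

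We next place $M$ on the sphere of unit actions. Fix $\tau=10^{-4}$.

**Lemma 4 (Spherical embedding).** *One can compute a rational $\theta\in(0,1]$ and a semialgebraic map $\sigma:M\to S^{q-1}\subset\mathbb R^q$, Lipschitz on each simplex, such that*

$$\langle\sigma(\lambda),\sigma(\mu)\rangle>1-\theta\ \Longrightarrow\ \|\lambda-\mu\|_1\le\tau. \tag{3}$$

*This can be done either with $q=6$ or with $\theta=1$. In each case $\sigma|_A$ is independent of $(Q,\ell)$, up to padding with zero coordinates.*

*Proof.* For $q=6$ we use the moment curve. Let $E$ have columns $(1,i,\dots,i^5)$, one for each vertex $i$, and put $\sigma(\lambda)=E\lambda/|E\lambda|$. The first coordinate of $E\lambda$ is $1$, so $\sigma(\lambda)=\sigma(\mu)$ implies $E(\lambda-\mu)=0$. Any six columns are independent, so $\lambda=\mu$. By compactness, (3) holds for some $\theta=1/j$, and Tarski's theorem finds one.

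For $\theta=1$, subdivide $M$ barycentrically a fixed number of times, so that every simplex has $\ell_1$-diameter at most $\tau/2$ in the original coordinates. Let $\sigma(\lambda)$ be the vector of barycentric coordinates in the subdivision, scaled to unit length, with the vertices in $A$ listed first. A positive inner product means that the two points lie in simplices with a common vertex. This gives (3). ∎

### Construction of the two obstacles

Put $\eta=\theta/50$. Choose a finite set $V$ of rational points of $M$ such that every point of $\sigma(M)$ is within $\eta/200$ of $\sigma(V)$. For each $\lambda\in V$, choose a rational vector $v_\lambda$ with $|v_\lambda|\le1$ and $|v_\lambda-\sigma(\lambda)|\le\eta/200$. These choices can be found by search and verified by Tarski's theorem.

Let $m=2+q$, and write the lateral position as $y=(1000\,\xi,p)$, with $\xi\in\mathbb R^2$ and $p\in\mathbb R^q$. The initial set is the rectangle $Y=\{\xi\in R,\ p=0\}$. Define

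$$\varphi_\pm(y)=\max_{\lambda\in V}\Big[\langle v_\lambda,p\rangle-1+\frac{\eta}{20}\mp\eta\,a_\lambda(\xi)\Big],$$

$$O_\pm=\{\varphi_\pm\le0\}\cap[-10^4,10^4]^m,\qquad O=O_+\cup O_- .$$

Each $\varphi_\pm$ is a maximum of rational affine functions, so $O_+$ and $O_-$ are rational convex polytopes. The cube only makes them bounded, and no trajectory of authority at most $2$ comes near its boundary.

To avoid $O_+$, the vehicle must steer near some $\sigma(\lambda)$ for which $a_\lambda(\xi)$ is not too positive. To avoid $O_-$, it must steer near one for which $a_\lambda(\xi)$ is not too negative. Limited authority forces these two points of $M$ to be close. The next two lemmas make this precise.

**Lemma 5 (Tracking gives safety).** *Let $\xi\in R$ and $\mu\in M$ satisfy $|a_\mu(\xi)|\le1/50$. Then $\varphi_\pm(1000\,\xi,\sigma(\mu))\ge\eta/100$ for both signs.*

*Proof.* Take $\lambda\in V$ with $|\sigma(\lambda)-\sigma(\mu)|\le\eta/200$. Then $\langle v_\lambda,\sigma(\mu)\rangle\ge1-\eta/100$. By (3) and (2), $|a_\lambda(\xi)|\le0.02+30\tau=0.023$. The term of $\varphi_\pm$ indexed by $\lambda$ is therefore at least $(0.05-0.01-0.023)\eta>\eta/100$. ∎

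**Lemma 6 (Safety gives tracking).** *Let $d$ be a displacement of authority $1+\eta/4$. If $\varphi_\pm(y+d(y))\ge-\eta/100$ for both signs and all $y\in Y$, then $\ell$ is contractible in $Q$.*

*Proof.* Fix $\xi\in R$, and write the displaced point as $(1000\,\xi',p)$. Then $|p|\le1+\eta/4$ and $|\xi'-\xi|\le1.005/1000$. Hence $|a_\lambda(\xi')-a_\lambda(\xi)|\le0.002$ for every $\lambda$. By hypothesis there are $\lambda^+,\lambda^-\in V$ with

$$\langle v_{\lambda^\pm},p\rangle\ge1\pm\eta\,a_{\lambda^\pm}(\xi)-0.062\,\eta. \tag{4}$$

The left side is at most $1+\eta/4$, so

$$\pm a_{\lambda^\pm}(\xi)\le0.312. \tag{5}$$

For $\lambda\in V$, define the weight

$$w_\lambda=\big(\langle\sigma(\lambda),p\rangle-1+11\eta\big)_+ .$$

The weights are continuous in $\xi$. By (4) and (2), $\langle\sigma(\lambda^\pm),p\rangle\ge1-10.1\eta$, so both $\lambda^\pm$ have positive weight.

If $\lambda$ and $\mu$ have positive weight, then

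$$|\sigma(\lambda)+\sigma(\mu)|\ge\frac{2(1-11\eta)}{1+\eta/4}\ge2(1-12\eta).$$

It follows that $\langle\sigma(\lambda),\sigma(\mu)\rangle\ge1-48\eta>1-\theta$, and (3) gives $\|\lambda-\mu\|_1\le\tau$. So the average

$$\bar\lambda=\sum_{\lambda\in V} w_\lambda\lambda\Big/\sum_{\lambda\in V} w_\lambda$$

is continuous in $\xi$ and satisfies $\|\bar\lambda-\lambda^\pm\|_1\le\tau$.

This average need not lie in $M$, so we truncate it by setting $\nu_i=(\bar\lambda_i-\tau)_+$. Then $0\le\nu\le\lambda^\pm$ in every coordinate. Since $\lambda^\pm$ has at most three nonzero entries, $\|\lambda^\pm-\nu\|_1\le4\tau$.

Put $g(\xi)=\nu/\|\nu\|_1$. Its support lies in that of $\lambda^+$, so $g(\xi)\in M$. The map $g$ is continuous, because its formula does not involve the choice of $\lambda^\pm$. Also $\|g(\xi)-\lambda^\pm\|_1\le8\tau$. By (2) and (5), for both signs,

$$\pm a_{g(\xi)}(\xi)\le0.312+240\tau<\tfrac25 .$$

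Lemma 3 now shows that $\ell$ is contractible. ∎

### Undecidability and the cost of continuity

**Theorem 2 (Encoding a loop with two convex obstacles).** *From a marked complex $(Q,\ell)$ one can compute a rational $c>0$ and a Bypass task with two convex polytopes, such that the following hold.*

1. **Trivial topology:** *$Y$ is a rectangle and $\mathrm X_{\rm cstr}$ is simply connected.*
2. **Bifurcated feasibility:** *a policy with two Lipschitz components and a linear gate is feasible with authority $1$. Up to zero padding, it is independent of $(Q,\ell)$.*
3. **Contractible case:** *if $\ell$ is contractible, a continuous policy is feasible with authority $1$.*
4. **Noncontractible case:** *otherwise there is no safe displacement, and hence no feasible continuous policy, with authority $1+c$.*

*One can arrange either $m=8$ or $c=1/200$.*

*Proof.* Use the task constructed above, with $c=\eta/4=\theta/200$. The two versions come from the two embeddings of Lemma 4.

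(1) By (2), $\varphi_\pm(0)\le-1+11\eta<0$, so both obstacles contain the origin. Thus $\mathrm X_{\rm viol}$ is compact and star-shaped. Its complement in $\mathbb R^{1+m}$ deforms radially onto a large sphere $S^m$, which is simply connected.

(2) Define $g_\pm:R\to A$ by $g_\pm(\xi)=(\xi_1,\pm\max(\pm\xi_2,\varepsilon))$. Let $\Pi$ be the nearest-point projection onto $R$. The two components are

$$\pi_\pm(s,y)=\big(0,\ \sigma(g_\pm(\Pi\xi))\big),$$

and the gate selects $\pi_+$ exactly when $\xi_2\ge0$. The coordinate $\xi$ stays constant along trajectories, so the action does too. For the selected sign, $|a_{g_\pm(\xi)}(\xi)|\le\varepsilon$, and Lemma 5 gives feasibility. Only $\sigma|_A$ is used.

(3) Take $g$ from Lemma 3 and set $\pi(s,y)=(0,\sigma(g(\Pi\xi)))$. This policy is Lipschitz and keeps $\xi$ constant. It is feasible by Lemma 5.

(4) A safe displacement satisfies $\varphi_\pm(y+d(y))>0$ on $Y$. Apply Lemmas 6 and 1. ∎

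By part 1, every subset of $\mathrm X_{\rm cstr}$, or of its time-augmented version, is contractible in the sense of [1]. Neither theorem of [1] applies to these tasks.

The construction also has margins, because $\varphi_\pm$ are $2$-Lipschitz. In parts 2 and 3, every trajectory crosses $s=1$ at distance at least $\eta/200$ from $O$. In part 4, some trajectory crosses at depth at least $\eta/200$ inside one obstacle. Parts 2 to 4 therefore survive thickening the obstacles slightly, shifting one along the road to make them disjoint, or declaring their boundaries safe.

**Theorem 3 (Undecidability).** *Consider Bypass tasks with two convex obstacles and a rectangle of initial states.*

1. **Infeasibility:** *for $m=8$ and $\kappa=1$, the tasks without a feasible continuous policy are not recursively enumerable.*
2. **Approximation:** *for unrestricted $m$, no algorithm accepts all tasks that have a feasible continuous policy at $\kappa=1$ and rejects all tasks that have none at $\kappa=1.005$.*
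3. **Suboptimality:** *take $m=8$, $\kappa=2$, the reward $r=-(|u|-1)_+$ and the uniform distribution on $Y$. It is undecidable whether a feasible continuous policy attains the optimal expected return, even for tasks with a feasible constant policy.*

*Proof.* By Theorem 2, an enumeration in part 1 would enumerate the noncontractible marked complexes. An algorithm in part 2 would decide contractibility.

For part 3, use the tasks of Theorem 2 with $m=8$. For any $\lambda\in V$, the constant action $(0,2\sigma(\lambda))$ gives $\varphi_\pm\ge1-11\eta>0$, so it is feasible. The bifurcated policy has return $0$, which is optimal. If $\ell$ is contractible, the continuous policy of Theorem 2 also has return $0$.

Conversely, suppose a feasible continuous policy has return $0$. By continuity, $|u|\le1$ along all its trajectories from $Y$. It therefore yields a safe displacement of authority $1$, so $\ell$ is contractible. ∎

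**Theorem 4 (Noncomputable Lipschitz constants).** *Let $\beta:\mathbb N\to\mathbb N$ be computable. In either version of Theorem 2, infinitely many tasks have both of the following properties, where $N$ is the size of the task.*

1. *Some continuous policy is feasible with authority $1$.*
2. *No $\beta(N)$-Lipschitz policy is feasible, even with authority $1+c$.*

*Proof.* Suppose there are only finitely many such tasks. After adding a constant to $\beta$, we may assume there are none.

Given $(Q,\ell)$, build its task and put $L=1+3^{\beta(N)}$. For a finite set $G$ of rational points of $Y$, consider the statement that there exist vectors $d(y)$, for $y\in G$, with

$$|d(y)|\le1+c,\qquad \varphi_\pm(y+d(y))\ge0,\qquad |d(y)-d(y')|\le L|y-y'| .$$

Tarski's theorem decides this statement for each $G$.

If $\ell$ is contractible, our assumption and Lemma 1 make the statement true for every $G$. Conversely, suppose it is true for every $G$. The conditions are closed and the vectors bounded, so a diagonal argument gives such vectors on all rational points of $Y$. They extend to an $L$-Lipschitz displacement satisfying the same inequalities. By Lemma 6, $\ell$ is contractible.

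Thus $\ell$ is noncontractible exactly when the statement fails for some $G$. Searching over $G$ would enumerate the noncontractible marked complexes, which is impossible. ∎
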